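# Multivariate Density Deconvolution with Unrestricted Error Covariance: The Number of Replicates Must Grow with the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the density of a $p$-dimensional random vector $X$ from replicates $W_j=X+\Lambda(X)\epsilon_j$, where the law of $\epsilon$ is unknown and $\Lambda(X)$ is the Cholesky factor of an unknown, unrestricted covariance function. Existing theory calls for three replicates in every dimension, under an injectivity assumption on the unknown model. We show that without this assumption the number required grows linearly with $p$. With $p+2$ replicates, the density, the covariance function and the error law are all identified, and the posterior is consistent on compact classes. With $p$ replicates, two smooth and almost mutually singular densities can produce exactly the same distribution of the data. This happens for a dense set of error laws, even when the error law is known and the heteroscedasticity is arbitrarily mild. The threshold is exactly $p+1$ when the error law is known, and also when $p\ge2$ and the error law is unknown with independent components. For block diagonal factors, the size of the largest block takes the place of $p$.

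**Some Key Words**: Cholesky factor, Conditional heteroscedasticity, Convex integration, Covariance regression, Identifiability, Measurement errors, Posterior consistency.

**Short Title**: Replicates and Dimension in Deconvolution

## 1 Introduction

In a multivariate deconvolution problem, the density $f_X$ of a random vector $X$ has to be learned from proxies $W=X+U$. When the law of the error $U$ is unknown, each subject is measured several times. Replicates are expensive, so it matters how many are needed before $f_X$ can be learned at all.

This article addresses that question when the whole covariance matrix of $U$ may change with $X$. The starting point is the work of Sarkar, et al. (2014), who wrote $U=S(X)\epsilon$ with $S(X)=\mathrm{diag}\{s_1(X_1),\dots,s_p(X_p)\}$. In their model each variance depends on one component of $X$, and the correlations are constant. They observed in their Section S.5 that an arbitrary covariance function is obtained on replacing $S(X)$ by a lower triangular matrix $\Lambda(X)$. They left richer covariance models, and the consistency of the posterior, for future research.

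When $U$ is independent of $X$, two replicates suffice in any dimension under weak conditions (Kotlarski, 1967; Li and Vuong, 1998; Gassiat, et al., 2022; Capitao-Miniconi, et al., 2024). For errors that depend on $X$, the standard reference is Hu and Schennach (2008). They need three replicates, again in any dimension, together with injectivity of certain integral operators built from the unknown densities. Sarkar, et al. (2014) rely on this theorem, and the more recent multivariate model of Roy and Sarkar (2021) also works with three or more replicates. Hu (2025) weakens injectivity for three measurements. His distributional results require either independent errors or high level rank conditions.

Related results are available for mixtures. Allman, et al. (2009) and Vandermeulen and Scott (2019) obtain identification from grouped observations when there are finitely many latent classes. Normal mixtures over both mean and variance are not identifiable in general (Teicher, 1960), although Bruni and Koch (1985) obtain identification under smoothness and compactness conditions. Song, et al. (2026) allow subject specific Cholesky factors in a panel model, with normal errors and finitely supported covariance parameters. We know of no earlier result that determines the number of replicates for a continuous latent vector with an unrestricted error covariance function.

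We find that no fixed number will do. In dimension $p$, the model is always identified by $p+2$ replicates, and $p$ replicates are not enough. It may be expected that a random $p\times p$ covariance matrix is hard to learn from fewer than $p+1$ observations. The new phenomenon is that this difficulty reaches $f_X$ itself. It does so even though every replicate is unbiased for $X$, the covariance is a function of $X$, and the law of $\epsilon$ is known.

The proofs draw on several existing ideas. The positive result uses equivariance under the triangular group, as in James and Stein (1961). The negative result starts from a determinantal relative of the heat equation, whose role in normal mixtures was studied by Ho and Nguyen (2016). Perturbations that are invisible on the observed part of a Fourier transform were used for random coefficient models by Hoderlein, et al. (2017). We pass to nonnormal errors by a standard argument on filtered modules (Hotta, et al., 2008, Appendix D). We then make the covariance a function of $X$ by convex integration, in the manner of De Lellis and Székelyhidi (2009). That step resembles the purification theorem of Dvoretzky, et al. (1951), but it has to preserve infinitely many constraints.

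Section 2 sets out the model. Section 3 states the results on identifiability, and Section 4 their consequences for estimation. Section 5 applies them to a dietary study design, and Section 6 lists what remains open. The longer proofs are in the Supplementary Materials.

## 2 Deconvolution Models

Divide $\{1,\dots,p\}$ into known consecutive blocks, and let $b$ be the size of the largest. Let $\mathcal T$ be the set of block diagonal, lower triangular $p\times p$ matrices with positive diagonal, and put $G=\mathbb R^p\times\mathcal T$. The case of main interest is a single block, $b=p$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix.

For subjects $i=1,\dots,n$ we observe
$$
W_{ij}=X_i+\Lambda_i\epsilon_{ij},\qquad j=1,\dots,m. \tag{1}
$$

**Conditions 1.**
1. The pairs $(X_i,\Lambda_i)$ are independent, with a common law $\pi$ that has compact support in $G$.
2. The scaled errors $\epsilon_{ij}$ are independent of these pairs and of each other, with a common law $Q$.
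3. $Q$ has a density, a moment generating function that is finite near the origin, mean zero, and identity covariance within each block.

The covariance restriction is only a normalization, since a constant factor can be absorbed into $\Lambda_i$. The components of $\epsilon$ may be dependent, within and between blocks. We drop the subscript $i$ and write $\mathbb P_{\pi,Q}$ for the law of $(W_1,\dots,W_m)$.

When $\Lambda=\Lambda(X)$ and $b=p$, the conditional covariance $\Lambda(X)\Lambda(X)^{\rm T}$ is any measurable function with eigenvalues bounded away from zero and infinity. Taking $b=1$ and $\Lambda=S(X)$ gives the model of Sarkar, et al. (2014), whose theory also assumes that $X$ is bounded. Conditions 1 further allow subjects with the same $X$ to have different covariances.

## 3 Model Identifiability

### 3.1 Sufficient Numbers of Replicates

**Theorem 1.** *Let $(\pi,Q)$ and $(\pi',Q')$ satisfy Conditions 1, and let $\mathbb P_{\pi,Q}=\mathbb P_{\pi',Q'}$. Then $(\pi,Q)=(\pi',Q')$ in each of the following cases.*
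1. *$m\ge b+2$.*
2. *$m\ge b+1$ and $Q=Q'$.*
3. *$m\ge\max(3,b+1)$, and both $Q$ and $Q'$ have independent components.*

In particular, $f_X$ is identified, and so is $\Lambda(\cdot)$, almost everywhere with respect to $f_X$, when $\Lambda=\Lambda(X)$. No completeness, symmetry or smoothness is assumed, and characteristic functions may vanish.

The proof regards $g=(X,\Lambda)$ as an affine map. The sample mean and sample Cholesky factor of $b+1$ replicates form a noisy copy $g\eta$ of $g$. One more replicate supplies $g\epsilon$. The known first two moments of $\epsilon$ then suffice to separate $g$ from the unknown noise $\eta$.

### 3.2 Insufficient Numbers of Replicates

Let $b=p$. For a random vector $Z$ with mean $v$ and covariance $CC^{\rm T}$, $C\in\mathcal T$, call the law of $C^{-1}(Z-v)$ the standardized law of $Z$. Let $\phi_p$ be the standard normal density on $\mathbb R^p$. Define $\mathcal Q_H$ as the class of standardized laws of vectors $Z$ such that

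- the density of $Z$ is a polynomial times $\phi_p$, and
- no component of $E(Z)$ is zero.

Densities of this form are familiar from Gallant and Nychka (1987). The simplest example is
$$
f_Z(z)=\prod_{\ell=1}^p\tfrac12(1+z_\ell)^2\phi_1(z_\ell). \tag{2}
$$
Its components are independent, each with mean one and variance one.

**Theorem 2.** *Let $b=p$, and suppose that either*

*(a) $m\le p$ and $Q\in\mathcal Q_H$, or*

*(b) $m\le p/2$ and $Q$ is the standardized law of the normal mixture $p^{-1}\sum_{k=1}^p{\rm MVN}_p(e_k,I)$, where $e_1,\dots,e_p$ are the coordinate vectors.*

*Let $\mathcal X$ be a compact box with nonempty interior and let $\delta>0$. There exist $C^\infty$ densities $f_1,f_2$ supported in $\mathcal X$ and Borel functions $\Lambda_1,\Lambda_2:\mathcal X\to\mathcal T$ with*
$$
\|f_1-f_2\|_1>2-\delta,\qquad \sup_x|\Lambda_r(x)-I|\le\delta\quad(r=1,2),
$$
*such that the two models $X\sim f_r$, $W_j=X+\Lambda_r(X)\epsilon_j$, $\epsilon_j\sim Q$, satisfy Conditions 1 and give the same law to $(W_1,\dots,W_m)$.*

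*The conclusion also holds if $(X,\Lambda)$ is instead required to have a $C^\infty$ joint density, with $|\Lambda-I|\le\delta$.*

The largest possible $L_1$ distance between two densities is 2. Part (b) shows that linear growth in $p$ persists for finite normal mixtures, the error family used by Sarkar, et al. (2014). The error laws in part (a) can be found near any given one.

**Lemma 1.** *For $b=p$, the class $\mathcal Q_H$ is dense in total variation among the laws allowed by Conditions 1.*

*Proof.* Let $f$ be the density of such a law. Polynomial multiples of $\phi_p^{1/2}$ are dense in the Schwartz space, hence in $L_2\{(1+|z|^2)dz\}$. Approximating $f^{1/2}$, squaring and normalizing gives polynomial multiples of $\phi_p$ that are densities and converge to $f$ in $L_1\{(1+|z|^2)dz\}$. Mix each with (2), using a weight that tends to zero and is chosen so that no component of the mean vanishes. The means tend to $0$ and the covariances to $I$. The standardizing maps therefore tend to the identity, and the standardized densities converge to $f$ in $L_1$. ∎

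For a general block structure, apply Theorem 2 with (2) to a largest block. Take the remaining coordinates to be independent of that block, with homoscedastic standard normal errors. Together with Theorem 1, this gives the following.

**Corollary 1.** *The smallest $m$ that guarantees identification of $f_X$ is as follows, whether or not $\Lambda$ is required to be a function of $X$.*

| Law of the scaled errors | Smallest sufficient $m$ |
|---|---|
| Arbitrary but known | $b+1$ |
| Unknown, independent components, $b\ge2$ | $b+1$ |
| Unknown, arbitrary | $b+1$ or $b+2$ |

For $p\ge3$ and $m=3$, the models in Theorem 2(a) have bounded densities and three conditionally independent, unbiased measurements. The injectivity assumption of Hu and Schennach (2008) therefore does not follow from the structure (1), and it cannot be dropped.

### 3.3 Factors That Are Not Triangular

With nonnormal errors, the choice of a square root of the covariance matrix is part of the model. Some restriction on that choice is needed.

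**Lemma 2.** *Let $p=2$ and allow arbitrary invertible factors. There are a linear function $\Lambda(\cdot)$ and a smooth error density such that, even when both are known, no finite $m$ identifies $f_X$ among smooth densities supported near $(1,0)$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $Z$ have density $\frac12(1+{\rm Re}\,z)^2\phi_2(z)$, so that $\epsilon=Z-1$ has mean zero and covariance $I$. Let $\Lambda(x)$ be multiplication by $x$. Given $X=re^{i\alpha}$, the density of $W=XZ$ is
$$
\frac{\{1+{\rm Re}(we^{-i\alpha})/r\}^2}{2r^2}\,\phi_2(w/r),
$$
a trigonometric polynomial of degree two in $\alpha$. Take $r$ and $\alpha$ independent, with $r$ having a smooth density supported near 1. The law of $m$ replicates then depends on the density of $\alpha$ only through its Fourier coefficients of order at most $2m$. Any arc supports distinct smooth densities that agree in these finitely many coefficients. ∎

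## 4 Posterior Consistency

Fix a box $\mathcal X$ as above, a compact neighborhood $\mathcal L$ of $I$ in $\mathcal T$, and $K<\infty$. Let $\Theta_K$ be the set of pairs $(\pi,Q)$ satisfying Conditions 1 such that

- $\pi$ is supported in $\mathcal X\times\mathcal L$,
- $X$ has a density that is $K$-Lipschitz on $\mathcal X$, and
- the density of $Q$ is at most $K$, and $E\exp(|\epsilon|/K)\le K$.

The dependence of $\Lambda$ on $X$ is not restricted.

**Theorem 3.**
1. *If $m\ge b+2$, there are estimators with $\sup_{\Theta_K}E\|\widehat f_n-f_X\|_1\to0$.*
2. *Let $m\ge b+2$, let the truth $(\pi_0,Q_0)$ lie in $\Theta_K$, and let $\Pi$ be a prior on $\Theta_K$ that gives positive mass to every Kullback–Leibler neighborhood of $\mathbb P_{\pi_0,Q_0}$. Then for every $\delta>0$, almost surely,*
$$
\Pi(\|f_X-f_{0X}\|_1>\delta\mid{\rm data})\to0 .
$$
*If $\Lambda$ is a function of $X$ under the truth and under the prior, the same holds for $\int|\Lambda(x)-\Lambda_0(x)|f_{0X}(x)\,dx$.*
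3. *If $m\le b$ and $\delta>0$, then for all sufficiently large $K$ and for every $n$,*
$$
\inf_{\widehat f_n}\ \sup_{\Theta_K}E\|\widehat f_n-f_X\|_1\ge1-\delta .
$$
*This remains true when the supremum is restricted to one known error law and to models in which $\Lambda$ is a $C^\infty$ function of $X$.*

The estimator $\widehat f_n\equiv0$ has risk one. Part 3 thus says that, in the worst case, adding subjects does almost nothing to make up for too few replicates.

The prior condition in part 2 is easy to check when $Q_0$ is a finite normal mixture. Let $\pi\to\pi_0$ weakly, and let the weights, means and covariances of the mixture converge to their true values. The densities of $(W_1,\dots,W_m)$ then converge pointwise, and their logarithms are eventually bounded in absolute value by a fixed multiple of $1+|w|^2$. By dominated convergence, the Kullback–Leibler divergence tends to zero. It is therefore enough that $\Pi$ charge every such neighborhood of the truth.

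## 5 Example

The Eating at America's Table data analyzed by Sarkar, et al. (2014) contain $m=4$ recalls on $p=4$ dietary components. Under Conditions 1, our results say the following about this design.

Each error variance can be allowed to depend on all four intakes, and on unobserved traits of the subject, since this is still the case $b=1$. The correlations within two disjoint pairs of components can also vary freely, since then $b+2=4$. A block of three components can be accommodated if the scaled errors have independent components.

An unrestricted $4\times4$ covariance function falls under Theorem 2. Four recalls do not guarantee identification of the joint intake density, whatever the number of participants. Five recalls do if the scaled errors have independent components, and six do without that assumption.

## 6 Discussion

Letting error variances depend on $X$ costs a fixed number of replicates. Letting the full covariance matrix depend on $X$ costs one replicate for each component.

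Several questions are not settled here. For unknown error laws with dependent components, we have not decided between $b+1$ and $b+2$. The covariance functions in Theorem 2 are Borel, and we do not claim that they are continuous. For smooth covariance functions we prove only that uniformly consistent estimation is impossible, so a known modulus of continuity might lower the threshold.

The thresholds are worst cases over the error law. For known normal errors, Theorem 1 applied to one-dimensional projections shows that two replicates identify $f_X$. By Lemma 1, this property can be destroyed by an arbitrarily small departure from normality.

Finally, Theorem 3 gives no rates. It concerns the exact posterior on a compact class, and does not cover two-stage approximations to it.

## Supplementary Materials

The Supplementary Materials, which follow the references, contain the proofs of Theorems 1, 2 and 3.

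## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 3099-3132.

Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Annals of Probability*, 13, 1341-1357.

Capitao-Miniconi, J., Gassiat, E. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

De Lellis, C. and Székelyhidi, L. (2009). The Euler equations as a differential inclusion. *Annals of Mathematics*, 170, 1417-1436.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22, 1-21.

Gallant, A. R. and Nychka, D. W. (1987). Semi-nonparametric maximum likelihood estimation. *Econometrica*, 55, 363-390.

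Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 303-323.

Helgason, S. (1984). *Groups and Geometric Analysis*. Orlando: Academic Press.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2726-2755.

Hoderlein, S., Holzmann, H. and Meister, A. (2017). The triangular model with random coefficients. *Journal of Econometrics*, 201, 144-169.

Hotta, R., Takeuchi, K. and Tanisaki, T. (2008). *D-Modules, Perverse Sheaves, and Representation Theory*. Boston: Birkhäuser.

Hu, Y. (2025). Identification of multivariate measurement error models. arXiv:2512.02970.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 195-216.

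James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, 1, 361-379.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 69-76.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis*, 65, 139-165.

Roy, A. and Sarkar, A. (2021). Bayesian semiparametric multivariate density deconvolution via stochastic rotation of replicates. arXiv:2107.06436.

Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2014). Bayesian semiparametric multivariate density deconvolution. arXiv:1404.6462.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4, 10-26.

Song, M., Lee, S. and Ng, S. (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.

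Teicher, H. (1960). On the mixture of distributions. *Annals of Mathematical Statistics*, 31, 55-73.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2704-2733.

---

# Supplementary Materials

## S.1 Proof of Theorem 1

### S.1.1 Preliminaries

Identify $(x,\Lambda)\in G$ with the matrix $\begin{pmatrix}1&0\\x&\Lambda\end{pmatrix}$, whose rows and columns are indexed by $0,\dots,p$. This makes $G$ a group. Its linear span $\mathcal A$ is an algebra of lower triangular matrices. Writing $\widetilde w=(1,w^{\rm T})^{\rm T}$ and $g=(X,\Lambda)$, model (1) becomes $\widetilde W_j=g\widetilde\epsilon_j$. Primes refer to the second model.

**Lemma 3.** *Let $\gamma$ be a random element of $G$ with finite moments of all orders. The operator $L_\gamma H(h,w)=EH(\gamma h,\gamma w)$ is a bijection of the polynomials on $\mathcal A\times\mathbb R^{p+1}$. The operators $L_\gamma P(h)=EP(\gamma h)$ and $R_\gamma P(h)=EP(h\gamma)$ are bijections of the polynomials on $\mathcal A$.*

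*Proof.* Each operator preserves the finite dimensional space of homogeneous polynomials of a given degree. Row $a$ of $(\gamma h,\gamma w)$ is $\gamma_{aa}$ times row $a$ of $(h,w)$, plus a combination of earlier rows. Consider a monomial with $n_a$ factors from row $a$. Its image under $L_\gamma$ is $E\prod_a\gamma_{aa}^{n_a}>0$ times itself, plus monomials with a smaller value of $\sum_a an_a$. So $L_\gamma$ is triangular with positive diagonal. The same argument applies to $R_\gamma$, because column $c$ of $h\gamma$ is $\gamma_{cc}$ times column $c$ of $h$, plus a combination of later columns. ∎

From the first $b+1$ replicates, form the sample mean and the Cholesky factor of the sample covariance matrix of each block. These covariance matrices are almost surely nonsingular, because $Q$ has a density. We obtain a statistic $\widehat g\in G$. Let $\eta$ be the same statistic computed from $\epsilon_1,\dots,\epsilon_{b+1}$. Uniqueness of the Cholesky factorization gives
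$$
\widehat g=g\eta . \tag{S.1}
$$
The matrix $\eta$ is independent of $g$ and has moments of all orders.

### S.1.2 Proof of Part 2

Since $Q=Q'$, the matrices $\eta$ and $\eta'$ have the same law. By (S.1), $E(R_\eta P)(g)=E(R_\eta P)(g')$ for every polynomial $P$. By Lemma 3, $g$ and $g'$ have the same moments. Both are bounded, so $\pi=\pi'$.

### S.1.3 Proof of Part 1

Put $Y=(\eta,\widetilde\epsilon_{b+2})$. Its two entries are independent of each other and of $g$. The pair $gY=(\widehat g,\widetilde W_{b+2})$ is a function of the data, so $gY$ and $g'Y'$ have the same law. Define a linear functional on the polynomials on $\mathcal A$ by
$$
\nu(P)=E(L_g^{-1}P)(g').
$$
It need not be positive. It satisfies $\nu(1)=1$ and
$$
EP(g')=\nu(L_gP). \tag{S.2}
$$
On polynomials of bounded degree, $\nu$ is a finite linear combination of coefficients. It therefore commutes with the expectations below.

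For a polynomial $H$ on $\mathcal A\times\mathbb R^{p+1}$ and a fixed point $y$ of that space, let $H_y(h)=H(hy)$. Then $(L_gH)_y=L_g(H_y)$, and hence $(L_g^{-1}H)_y=L_g^{-1}(H_y)$. Consequently,
$$
EH(Y)=E(L_g^{-1}H)(gY)=E(L_g^{-1}H)(g'Y')=\nu\{h\mapsto EH(hY')\}. \tag{S.3}
$$

Call a pair $(a,c)$ admissible if $a,c\in\{0\}\cup B$ for some block $B$. Let $S(h)$ be the array of entries $S_{ac}(h)=(hh^{\rm T})_{ac}$ over admissible pairs. For such a pair, rows $a$ and $c$ of any $h\in\mathcal A$ vanish outside $\{0\}\cup B$. On these indices, the second moment matrices of $\widetilde\epsilon$ and $\widetilde\epsilon'$ are the identity. Thus
$$
E(\widetilde\epsilon_a\widetilde\epsilon_c)=S_{ac}(I),\qquad E\{(h\widetilde\epsilon')_a(h\widetilde\epsilon')_c\}=S_{ac}(h).
$$
Apply (S.3) first to $H(h,w)=P(h)$ and then to $H(h,w)=P(h)w_aw_c$. By independence,
$$
EP(\eta)=\nu(R_{\eta'}P),\qquad S_{ac}(I)\,EP(\eta)=\nu(S_{ac}\cdot R_{\eta'}P).
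$$
By Lemma 3, every polynomial has the form $R_{\eta'}P$. It follows that $\nu(S_{ac}P)=S_{ac}(I)\nu(P)$ for all polynomials $P$. Induction on the degree gives
$$
\nu(\Psi\circ S)=\Psi\{S(I)\}\qquad\text{for every polynomial }\Psi. \tag{S.4}
$$

For fixed $g$, the array $S(gh)$ is a linear function of $S(h)$, again because rows $a$ and $c$ of $g$ vanish outside $\{0\}\cup B$. From (S.2) and (S.4),
$$
E\Psi\{S(g')\}=E\,\nu[h\mapsto\Psi\{S(gh)\}]=E\Psi\{S(g)\}.
$$
So the bounded arrays $S(g)$ and $S(g')$ have the same law. The array $S(g)$ lists $X$ and the matrices $X_BX_B^{\rm T}+\Lambda_B\Lambda_B^{\rm T}$, from which $g$ is recovered by Cholesky factorization. Hence $\pi=\pi'$.

It follows that $\nu(P)=P(I)$. Equation (S.3) then shows that $\epsilon$ and $\epsilon'$ have the same moments. Their moment generating functions are finite near the origin, so $Q=Q'$.

### S.1.4 Proof of Part 3

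By part 2, it is enough to show that $\epsilon_\ell$ and $\epsilon'_\ell$ have the same law for each component $\ell$. For $\ell=1$, apply part 1 with $p=1$ to the first component of three replicates.

For $\ell>1$, let $V_j$ consist of the first $\ell-1$ components of $W_j$. Choose $(x_0,\Lambda_0)$ in the support of $\pi$ and $e$ in the support of $Q$. Let $z$ consist of the first $\ell-1$ components of $x_0+\Lambda_0e$. The observable event
$$
A_\delta=\{|V_j-z|<\delta,\ j=1,2,3\}
$$
has positive probability for every $\delta>0$.

Solve the first $\ell-1$ rows of (1) for the corresponding errors and substitute into row $\ell$. On $A_\delta$ this gives
$$
W_{j\ell}=a(g)+\Lambda_{\ell\ell}\,\epsilon_{j\ell}+O(\delta),\qquad j=1,2,3.
$$
Here $a$ is a continuous function that does not depend on $j$ or $\delta$, and the remainder is uniform over the compact support of $\pi$. Because the components of $\epsilon$ are independent, $(\epsilon_{1\ell},\epsilon_{2\ell},\epsilon_{3\ell})$ is independent of $(g,A_\delta)$.

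Let $\delta\to0$ along a sequence for which the conditional laws of $\{a(g),\Lambda_{\ell\ell}\}$ given $A_\delta$ converge in both models. The limits have compact support in $\mathbb R\times(0,\infty)$. We obtain two univariate models with the same law for three replicates, whose errors are distributed as $\epsilon_\ell$ and $\epsilon'_\ell$. Part 1 completes the proof. ∎

## S.2 Proof of Theorem 2

We first find a differential operator in $(x,\Lambda)$ that annihilates the conditional law of the replicates, and whose leading symbol is nonzero in a direction involving $x$ alone. Rapid oscillations in that direction can then be corrected so as to be exactly invisible in the data. We use such oscillations both to change $f_X$ and to make $\Lambda$ a function of $X$.

### S.2.1 A Differential Equation for the Likelihood

Write $\epsilon=C^{-1}(Z-v)$ as in Section 3.2. In both cases of the theorem, no component of $v$ is zero. We have $x+\Lambda\epsilon=\mu+AZ$, where
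$$
x=\mu+Av,\qquad \Lambda=AC. \tag{S.5}
$$
This is a smooth change of coordinates on $G$. For now we work with $\gamma=(\mu,A)$.

Let $t=(t_1,\dots,t_m)\in\mathbb R^{mp}$ and $\tau=\sum_jt_j$. The group acts on smooth functions of $t$ by
$$
(\gamma H)(t)=e^{i\mu^{\rm T}\tau}H(A^{\rm T}t_1,\dots,A^{\rm T}t_m).
$$
Let $F$ be the characteristic function of $m$ independent copies of $Z$. Then $\gamma F$ is the conditional characteristic function of the replicates.

Let $\mathcal D$ be the algebra of left invariant differential operators on $G$ with complex coefficients, and let $\mathcal D_k$ consist of those of order at most $k$. The symbol of an operator $u$ of order $r$ is the homogeneous polynomial $s$ defined by
$$
s(d\varphi)=\lim_{N\to\infty}N^{-r}e^{-N\varphi}u(e^{N\varphi}),
$$
for smooth $\varphi$, both sides being evaluated at the identity. We use the Poincaré–Birkhoff–Witt theorem in the following form (see Helgason, 1984, Chapter II). The algebra $\mathcal D$ is generated by the left invariant vector fields, and taking symbols identifies $\mathrm{gr}\,\mathcal D=\bigoplus_k\mathcal D_k/\mathcal D_{k-1}$ with the ring of polynomials on the cotangent space at the identity.

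For $u\in\mathcal D$, define $(uH)(t)$ by applying $u$ to $\gamma\mapsto(\gamma H)(t)$ and evaluating at the identity. Left invariance gives
$$
u\{\gamma\mapsto(\gamma H)(t)\}=\{\gamma\mapsto(\gamma\,uH)(t)\}. \tag{S.6}
$$
In particular, $(u_1u_2)H=u_1(u_2H)$.

Set $\vartheta=(v_1,2v_2,\dots,pv_p)^{\rm T}$. Let $\xi$ be the differential at the identity of
$$
\varphi(\mu,A)=\vartheta^{\rm T}(\mu+Av).
$$

**Lemma 4.** *Let $J\subseteq\{1,\dots,p\}$ have $q\ge m$ elements. Suppose that*
$$
\Gamma(t)=\Gamma_0(t)\exp\Big(-\tfrac12\sum_j\sum_{a\in J}t_{ja}^2\Big),
$$
*where $\Gamma_0$ is smooth and does not involve the $t_{ja}$ with $a\in J$. Then some $u\in\mathcal D$ satisfies $u\Gamma=0$ and has a symbol that is nonzero at $\xi$.*

*Proof.* Let $G_J$ be the subgroup in which $\mu$ vanishes outside $J$ and $A-I$ vanishes outside $J\times J$. Its action does not affect the factor $\Gamma_0$. In the rest of the proof, vectors and matrices are restricted to the indices in $J$.

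Use $\mu$ and the lower triangle of $V=AA^{\rm T}$ as coordinates on $G_J$. For $h\in G_J$,
$$
h\Gamma=\Gamma_0\exp\{i\mu^{\rm T}\tau-\tfrac12{\rm tr}(VT)\},\qquad T=\textstyle\sum_jt_jt_j^{\rm T}.
$$
Let $\partial_V$ be the symmetric matrix of operators with diagonal entries $2\,\partial/\partial V_{aa}$ and off-diagonal entries $\partial/\partial V_{ac}$. Define the constant coefficient operator
$$
D=\det\begin{pmatrix}m&\partial_\mu^{\rm T}\\ \partial_\mu&\partial_V\end{pmatrix}.
$$
It multiplies $h\Gamma$ by
$$
\det\begin{pmatrix}m&i\tau^{\rm T}\\ i\tau&-T\end{pmatrix}
=\det\sum_{j=1}^m\begin{pmatrix}1\\ it_j\end{pmatrix}\begin{pmatrix}1\\ it_j\end{pmatrix}^{\rm T}.
$$
This is zero, since the matrix has order $q+1$ and rank at most $m\le q$. Define $u\psi(\gamma)=D_h\psi(\gamma h)|_{h=I}$, where $h$ ranges over $G_J$. Then $u\in\mathcal D_{q+1}$ and $u\Gamma=0$.

At the identity, $dV=dA+dA^{\rm T}$. The $(a,c)$ entry of $\partial_V$ therefore equals $\partial/\partial A_{ac}$ there, for $a\ge c$. Hence
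$$
(\partial_\mu\varphi)_a=a\,v_a,\qquad(\partial_V\varphi)_{ac}=\max(a,c)\,v_av_c .
$$
The part of $D$ of order $q+1$ is obtained by replacing the entry $m$ with $0$. List $J$ as $r_1<\dots<r_q$, and put $r=(r_1,\dots,r_q)^{\rm T}$ and $\Delta=\{\max(r_a,r_c)\}_{a,c}$. The symbol at $\xi$ is
$$
\Big(\prod_{a\in J}v_a^2\Big)\det\begin{pmatrix}0&r^{\rm T}\\ r&\Delta\end{pmatrix}.
$$
The first column of $\Delta$ is $r$. Subtracting the second column of the bordered matrix from the first shows that its determinant is $-r_1\det\Delta$. Subtracting from each row of $\Delta$ the row below it gives
$$
\det\Delta=r_q\prod_{a<q}(r_a-r_{a+1})\ne0. \qquad ∎
$$

**Lemma 5.** *Let $F=\sum_lP_l\Gamma_l$ be a finite sum, where the $P_l$ are polynomials in $t$. Suppose that $u_l\Gamma_l=0$ for operators $u_l\in\mathcal D$ of positive order with symbols $s_l$. Then $uF=0$ for some $u\in\mathcal D$ whose symbol is a positive power of $s=\prod_ls_l$.*

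*Proof.* Let $\mathcal E$ be the space of polynomials in $t$ of degree at most $\max_l\deg P_l$. Let $\mathcal M_k$ be the span of the functions $P\cdot(a\Gamma_l)$ with $P\in\mathcal E$ and $a\in\mathcal D_k$, and put $\mathcal M_{-1}=0$.

We have $\gamma(PH)=P(A^{\rm T}t_1,\dots,A^{\rm T}t_m)\cdot\gamma H$. A left invariant vector field $Y$ therefore satisfies $Y(PH)=P\cdot YH+P_YH$ for some $P_Y\in\mathcal E$. By iteration, $\mathcal D_j\mathcal M_k\subseteq\mathcal M_{j+k}$, and
$$
a(P\Gamma_l)-P\cdot(a\Gamma_l)\in\mathcal M_{k-1}\qquad(a\in\mathcal D_k). \tag{S.7}
$$
So $\mathrm{gr}\,\mathcal M=\bigoplus_k\mathcal M_k/\mathcal M_{k-1}$ is a graded module over the polynomial ring $\mathrm{gr}\,\mathcal D$, generated by the finite dimensional space $\mathcal M_0$. By (S.7), $s_l$ annihilates the class of $P\Gamma_l$. Hence $s$ annihilates $\mathrm{gr}\,\mathcal M$. If $u_*$ is the product of the $u_l$ and $r$ is its order, this says that
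$$
u_*\mathcal M_k\subseteq\mathcal M_{k+r-1}. \tag{S.8}
$$

Put $\mathcal S_k=\mathcal DF\cap\mathcal M_k$. Then $\bigoplus_k\mathcal S_k/\mathcal S_{k-1}$ is a graded submodule of $\mathrm{gr}\,\mathcal M$. By Hilbert's basis theorem, it is generated by the classes of finitely many elements $a_jF\in\mathcal S_{k_j}$, with $k_j\ge0$. Choose $c\ge0$ such that all the $a_j$ lie in $\mathcal D_c$.

Every element of $\mathcal S_k$ differs from an element of $\sum_j\mathcal D_{k-k_j}a_jF$ by an element of $\mathcal S_{k-1}$. Induction on $k$ gives $\mathcal S_k\subseteq\mathcal D_{k+c}F$. Since $F\in\mathcal M_0$, (S.8) now yields
$$
u_*^{c+1}F\in\mathcal S_{(c+1)(r-1)}\subseteq\mathcal D_{(c+1)r-1}F .
$$
Thus $u_*^{c+1}F=aF$ for some $a$ of order less than $(c+1)r$. Take $u=u_*^{c+1}-a$. ∎

In case (a) of Theorem 2, $F$ is a polynomial times $\exp(-|t|^2/2)$, and Lemma 4 applies to the exponential with $J=\{1,\dots,p\}$. In case (b), $F$ is the average of the functions
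$$
\exp\Big(i\sum_jt_{jk_j}-\tfrac12|t|^2\Big),\qquad 1\le k_1,\dots,k_m\le p .
$$
Lemma 4 applies to each of these with $J$ the complement of $\{k_1,\dots,k_m\}$, which has at least $p-m\ge m$ elements.

In either case, Lemma 5 and (S.6) provide an operator $u\in\mathcal D$ with symbol nonzero at $\xi$ such that
$$
u\{\gamma\mapsto(\gamma F)(t)\}\equiv0\qquad\text{for all }t. \tag{S.9}
$$

We now return to the coordinates $(x,\Lambda)$ of (S.5) and put $\theta=C^{\rm T}\vartheta$. For $\gamma=(\mu,A)$ and $h=(\mu_h,A_h)$, the value of $\theta^{\rm T}x$ at $\gamma h$ is
$$
\theta^{\rm T}\mu+(A^{\rm T}\theta)^{\rm T}(\mu_h+A_hv).
$$
By left invariance, the leading symbol of $u$ at $\gamma$, evaluated on $d(\theta^{\rm T}x)$, is a continuous function of $\Lambda$ alone. When $\Lambda=I$ we have $A^{\rm T}\theta=\vartheta$, so it is nonzero. It therefore remains nonzero for $\Lambda$ in an open ball $\mathcal O\subset\mathcal T$ centered at $I$. Take the radius to be less than $\min(\delta,1/2)$, and put $\Omega={\rm int}(\mathcal X)\times\mathcal O$.

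### S.2.2 Invisible Oscillations

Let $\mathbb P_{x,\Lambda}$ be the conditional law of the $m$ replicates. Define
$$
\mathcal N=\Big\{\kappa\in C_c^\infty(\Omega):\ \int\kappa(x,\Lambda)\,\mathbb P_{x,\Lambda}(\cdot)\,dx\,d\Lambda=0\Big\}.
$$
This space is closed under complex conjugation, and its elements integrate to zero. Let $u^\dagger$ be the formal transpose of $u$ with respect to $dx\,d\Lambda$. By (S.9) and integration by parts, $u^\dagger\psi\in\mathcal N$ for every $\psi\in C_c^\infty(\Omega)$.

**Lemma 6.** *Let $a\in C_c^\infty(\Omega)$ be real, let $\omega$ be a real trigonometric polynomial with mean zero, and let $k\ge0$. There are real functions $\kappa_N\in\mathcal N$, supported in the support of $a$, such that*
$$
\|\kappa_N-a\,\omega(N\theta^{\rm T}x)\|_{C^k}=O(1/N)\qquad(N\to\infty).
$$

*Proof.* By linearity and taking real parts, it is enough to approximate $a\,e_N$, where $e_N=\exp(iN\theta^{\rm T}x)$. Let $r$ be the order of $u$. Then
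$$
u^\dagger(e_N\psi)=N^re_N(\sigma\psi+N^{-1}B_N\psi).
$$
Here $\sigma$ is $(-i)^r$ times the leading symbol considered above, so it is smooth and nowhere zero on $\Omega$. The differential operator $B_N$ has smooth coefficients that are polynomials in $1/N$. Put $T_N\psi=-N^{-1}B_N(\psi/\sigma)$ and
$$
\psi_N=N^{-r}\sigma^{-1}\sum_{j=0}^kT_N^ja .
$$
The sum telescopes, giving
$$
u^\dagger(e_N\psi_N)=e_N(a-T_N^{k+1}a).
$$
This function belongs to $\mathcal N$ and is supported in the support of $a$. Each derivative of $T_N^{k+1}a$ is $O(N^{-k-1})$. Derivatives of $e_N$ of order at most $k$ are $O(N^k)$. ∎

We will use the fact that, for integrable $a$ and continuous periodic $\omega$,
$$
\int a\,\omega(N\theta^{\rm T}x)\longrightarrow{\rm mean}(\omega)\int a . \tag{S.10}
$$
This follows from the Riemann–Lebesgue lemma by uniform approximation of $\omega$.

### S.2.3 Making the Covariance a Function of $X$

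For a function $\rho$ on $\Omega$, write $\rho_X(x)=\int\rho(x,\Lambda)\,d\Lambda$.

**Lemma 7.** *Let $\rho\in C_c^\infty(\Omega)$ be a probability density, let $0<\beta<1$, and let $k\ge0$. For all large $N$ there are probability densities $\rho_N\in C_c^\infty(\Omega)$ and smooth maps $\ell_N:\mathbb R^p\to\mathcal O$ such that*
1. *$\rho_N-\rho\in\mathcal N$;*
2. *$\rho_N\to\rho$ weakly, and $\|\rho_{N,X}-\rho_X\|_{C^k}\to0$;*
3. *$\limsup_N\int|\Lambda-\ell_N(x)|\,\rho_N\le3\beta$.*

*Proof.* Take fine grids of open cubes $C_\alpha$ in the $x$ space and $D_j$ in the $\Lambda$ space, the latter of diameter less than $\beta$. Retain the finitely many cells $C_\alpha\times D_j$ on whose closure $\rho$ is positive. On each, multiply a constant slightly smaller than the minimum of $\rho$ by a smooth cutoff for $C_\alpha$ and a smooth cutoff for $D_j$. Since lower Riemann sums converge, we obtain after normalization
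$$
\rho=\rho_*+\sum_{\alpha,j}w_{\alpha j}\,a_\alpha(x)\,q_j(\Lambda),
$$
where the sum is over retained cells and

- $a_\alpha\in C_c^\infty(C_\alpha)$ is nonnegative, and $q_j\in C_c^\infty(D_j)$ is a probability density;
- $w_{\alpha j}>0$, with $\sum_jw_{\alpha j}=1$ for each $\alpha$ that occurs;
- $\rho_*\ge0$ and $\int\rho_*<\beta$;
- $\rho_*$ is bounded away from zero on the union $\mathcal K$ of the supports of the terms $a_\alpha q_j$.

For each $\alpha$, divide the circle into arcs of relative lengths $w_{\alpha j}$. Let $\omega_{\alpha j}$ be Fejér means, of a common high order, of the indicators of these arcs. They are trigonometric polynomials satisfying
$$
\omega_{\alpha j}\ge0,\quad\sum_j\omega_{\alpha j}=1,\quad{\rm mean}(\omega_{\alpha j})=w_{\alpha j},\quad{\rm mean}\Big\{\sum_j\omega_{\alpha j}(1-\omega_{\alpha j})\Big\}<\beta .
$$
Define
$$
\widetilde\rho_N=\rho_*+\sum_{\alpha,j}\omega_{\alpha j}(N\theta^{\rm T}x)\,a_\alpha(x)\,q_j(\Lambda).
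$$
This function is nonnegative and has exactly the same $X$ marginal as $\rho$. By (S.10), it converges weakly to $\rho$.

The difference $\widetilde\rho_N-\rho$ is a finite sum of terms covered by Lemma 6. Hence there is $\rho_N\in\rho+\mathcal N$ such that $\rho_N-\widetilde\rho_N$ is supported in $\mathcal K$ and is $O(1/N)$ in $C^k$. On $\mathcal K$ we have $\widetilde\rho_N\ge\min_{\mathcal K}\rho_*>0$. So $\rho_N$ is a probability density for large $N$, and parts 1 and 2 follow.

Let $\Lambda^{(j)}$ be the center of $D_j$. Choose $\chi_\alpha\in C_c^\infty(C_\alpha)$ with values in $[0,1]$ and equal to one on the support of $a_\alpha$. Put
$$
\ell_N(x)=I+\sum_{\alpha,j}\chi_\alpha(x)\,\omega_{\alpha j}(N\theta^{\rm T}x)\,(\Lambda^{(j)}-I).
$$
This map takes values in the convex set $\mathcal O$, whose diameter is at most one. On the support of $a_\alpha q_j$,
$$
|\Lambda-\ell_N(x)|\le\beta+1-\omega_{\alpha j}(N\theta^{\rm T}x).
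$$
Therefore
$$
\int|\Lambda-\ell_N(x)|\,\widetilde\rho_N\le2\beta+\sum_\alpha\int a_\alpha(x)\sum_j\{\omega_{\alpha j}(1-\omega_{\alpha j})\}(N\theta^{\rm T}x)\,dx .
$$
By (S.10), the last term has limit at most $\beta$. Replacing $\widetilde\rho_N$ by $\rho_N$ changes the left side by $O(1/N)$. ∎

**Lemma 8.** *Let $\rho\in C_c^\infty(\Omega)$ be a probability density and let $\beta>0$. There are a $C^\infty$ density $f$ supported in $\mathcal X$, with $\|f-\rho_X\|_\infty\le\beta$, and a Borel map $\Lambda(\cdot):\mathcal X\to\overline{\mathcal O}$, such that $X\sim f$ and $\Lambda=\Lambda(X)$ give the same law of the replicates as $(X,\Lambda)\sim\rho$.*

*Proof.* Starting from $\rho^{(0)}=\rho$, we choose probability densities $\rho^{(k)}\in\rho+\mathcal N$ and smooth maps $\ell^{(k)}$ into $\mathcal O$ such that
$$
\|\rho^{(k)}_X-\rho^{(k-1)}_X\|_{C^k}<2^{-k}\beta,\qquad
\int|\Lambda-\ell^{(j)}(x)|\,\rho^{(k)}<2^{-j}\quad(1\le j\le k).
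$$
To do so, apply Lemma 7 to $\rho^{(k-1)}$ with tolerance $2^{-k-2}$ and take $N$ large. Part 3 gives the integral inequality for $j=k$. Weak convergence preserves the finitely many strict inequalities with $j<k$.

The marginals $\rho_X^{(k)}$ converge in every $C^j$ norm to a density $f$ with the stated properties. Along a subsequence, $\rho^{(k)}$ converges weakly to a law $\pi$ on the compact set $\mathcal X\times\overline{\mathcal O}$, whose $X$ marginal has density $f$. The conditional characteristic function of the replicates is bounded and continuous in $(x,\Lambda)$. So $\pi$ and $\rho$ give the same law of the replicates.

Finally, $\int|\Lambda-\ell^{(j)}(x)|\,d\pi\le2^{-j}$ for every $j$. Summing over $j$ shows that $\ell^{(j)}(X)\to\Lambda$ almost surely under $\pi$. Define $\Lambda(x)=\lim_j\ell^{(j)}(x)$ where the limit exists, and $\Lambda(x)=I$ elsewhere. ∎

### S.2.4 Completion of the Proof

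Fix a probability density $\rho\in C_c^\infty(\Omega)$ and a small $\beta>0$. Choose $\chi\in C_c^\infty(\{\rho>0\})$ with $0\le\chi<1$ and $\int\chi\rho>1-\beta$. Let $\omega$ be a Fejér mean of ${\rm sign}(\sin)$, of order high enough that ${\rm mean}|\omega|>1-\beta$. It has mean zero and satisfies $|\omega|\le1$.

Apply Lemma 6 with $a=\chi\rho$ and $k=0$, and put $\rho^\pm=\rho\pm\kappa_N$. Since $\rho-a$ is bounded away from zero on the support of $a$, both are probability densities for large $N$. They give the same law of the replicates. By (S.10),
$$
\lim_{N\to\infty}\|\rho^+_X-\rho^-_X\|_1=2\,{\rm mean}|\omega|\int a>2(1-\beta)^2 .
$$
For small $\beta$ and large $N$, this proves the assertion about smooth joint densities. Applying Lemma 8 to $\rho^+$ and to $\rho^-$, with a sufficiently small tolerance, gives $(f_1,\Lambda_1)$ and $(f_2,\Lambda_2)$. ∎

## S.3 Proof of Theorem 3

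Give $\Theta_K$ the topology of weak convergence. It is a compact metrizable space, for the following reasons. The laws $\pi$ live on a fixed compact set. The densities $f_X$ form a compact set in the uniform norm by the Arzelà–Ascoli theorem. The laws $Q$ are tight, their density and exponential moment bounds pass to weak limits, and their first two moments converge by uniform integrability. The same reasoning shows that $(\pi,Q)\mapsto f_X$ is continuous into $L_1$.

The map $(\pi,Q)\mapsto\mathbb P_{\pi,Q}$ is weakly continuous. For $m\ge b+2$ it is injective by Theorem 1, so it is a homeomorphism onto its image.

**Part 1.** Choose continuous functions $\psi_k$ with $|\psi_k|\le1$ that separate probability laws on $\mathbb R^{mp}$. Put
$$
d(\mathbb P,\mathbb P')=\sum_{k\ge1}2^{-k}\Big|\int\psi_k\,d(\mathbb P-\mathbb P')\Big| .
$$
The empirical law $\mathbb P_n$ satisfies $Ed(\mathbb P_n,\mathbb P_{\pi,Q})\le n^{-1/2}$. From a countable dense subset of $\Theta_K$, select the first element $(\widehat\pi,\widehat Q)$ that minimizes the distance from $\mathbb P_n$ to within $1/n$. Then
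$$
Ed(\mathbb P_{\widehat\pi,\widehat Q},\mathbb P_{\pi,Q})\le2n^{-1/2}+n^{-1}.
$$
By compactness, $\mathbb P_{\pi,Q}\mapsto f_X$ is uniformly continuous from $d$ to $L_1$. The loss is bounded by 2, so the $X$ marginal of $\widehat\pi$ is uniformly consistent.

**Part 2.** The theorem of Schwartz (1965) states that, in a dominated model with independent and identically distributed observations, a prior that charges every Kullback–Leibler neighborhood of the true law gives posterior probability tending almost surely to one to each weak neighborhood of that law. By the homeomorphism above, the posterior concentrates on each neighborhood of $(\pi_0,Q_0)$ in $\Theta_K$. This proves the first assertion.

For the second, consider a sequence in $\Theta_K$ that converges to the truth, with densities $f_k$ and factor functions $\Lambda_k(\cdot)$. For any continuous matrix valued function $\ell$ on $\mathcal X$, weak convergence gives
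$$
\int|\Lambda_k-\ell|f_k\to\int|\Lambda_0-\ell|f_{0X}.
$$
Since $f_k\to f_{0X}$ in $L_1$ and all the factors are uniformly bounded,
$$
\limsup_k\int|\Lambda_k-\Lambda_0|f_{0X}\le2\int|\Lambda_0-\ell|f_{0X}.
$$
The right side can be made arbitrarily small by the choice of $\ell$. The loss is therefore continuous at the truth, and the assertion follows.

**Part 3.** Take the two models $(f_r,\Lambda_r)$ of Theorem 2, built from (2) on a largest block and extended to the other coordinates as for Corollary 1, with a common smooth density for those coordinates of $X$. We may take the values of $\Lambda_r$ to lie in a closed ball contained in $\mathcal L$. Both models belong to $\Theta_K$ for large $K$. Call their common law of the replicates $\mathbb P$.

Extend $\Lambda_r$ by $I$ outside $\mathcal X$ and mollify it. This gives $C^\infty$ functions $\Lambda_{r,k}$, with values in the same ball, that converge to $\Lambda_r$ almost everywhere. The models $(f_r,\Lambda_{r,k})$ belong to the same $\Theta_K$. Denote their laws by $\mathbb P_{r,k}$.

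Because $Q$ has a density, $\mathbb P_{x,\Lambda}$ is continuous in $(x,\Lambda)$ in total variation. Dominated convergence gives $\mathbb P_{r,k}\to\mathbb P$ in total variation as $k\to\infty$. For any $n$ and any estimator, the triangle inequality gives
$$
\sum_{r=1}^2E_{r,k}\|\widehat f_n-f_r\|_1\ge\|f_1-f_2\|_1\int\min(d\mathbb P_{1,k}^{\otimes n},d\mathbb P_{2,k}^{\otimes n}).
$$
With $n$ fixed and $k\to\infty$, the right side tends to $\|f_1-f_2\|_1>2-\delta$. The maximal risk is therefore at least $1-\delta/2$. ∎
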